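\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}
\title{Simultaneous Rates of Convergence for Projected and Extrinsic Means, and the Dimension of Smeariness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sch\"otz showed that projected sample means can converge at almost any rate, by designing a planar curve for each rate and for one position of the expectation.

We show that a single compact subset of $\R^d$ produces all regularly varying rates of index $-\gamma/2$, $\gamma\in(0,\infty)\setminus\{1\}$. Each rate occurs on a set of expectations whose Hausdorff dimension is the largest that any closed set allows. For $\gamma<1$ a convex hypersurface suffices. The dimension is then $\min\{\gamma/(1-\gamma),2\gamma\}$ in the plane, and a third regime appears for $d\ge3$.

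The central limit theorem itself is more rigid. One subset of $\R^3$ satisfies it for all these slow rates, whereas for a planar set it can hold at only countably many expectations.
\end{abstract}

\section{Introduction}

Let $\Q\subseteq\R^d$, $d\ge2$, be closed and nonempty, and let $\Pi$ be any Borel map that assigns to each point of $\R^d$ a closest point of $\Q$. Consider a random vector $Z$ with finite second moment whose expectation $x$ has only one closest point $m$. This point is the \emph{projected mean}. Its estimator is $m_n=\Pi(\bar Z_n)$, where $\bar Z_n$ is the average of $n$ independent copies of $Z$. For $\Q$-valued $Z$ one speaks of \emph{extrinsic means}.

On smooth manifolds and away from focal points, $m_n-m$ is of order $n^{-1/2}$ \cite{HL,BP}. Sch\"otz \cite[Theorem 5]{S} proved that nearly any other behavior is possible. For each continuous, strictly increasing $f$ with $f(0)=0$, he built a curve $\Q_f\subseteq\R^2$ on which $m_n$ fluctuates on the scales $f(s/\sqrt n)$, $s>0$, whenever $\mathbb EZ=0$. The set changes with the rate, and the expectation has to sit at one particular point. We ask whether one set can serve all rates, and how many expectations can share a rate.

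Convergence slower than $n^{-1/2}$ is known as \emph{smeariness}. For intrinsic means there are examples with polynomial \cite{HH,EH}, logarithmic \cite{HEH} and anisotropic rates \cite{N}. These works describe the asymptotics at a given distribution. We know of no earlier sharp result on the size of the set of expectations with a given smeary rate.

\subsection{Medial Axis and Central Set}

The medial axis consists of the points with several closest points in $\Q$. It is contained in the \emph{central set}, formed by the centers of the maximal open balls that miss $\Q$. The smeary expectations studied here lie in the central set but not on the medial axis. Bishop and Hakobyan \cite{BH} used trees of discs to construct a planar central set of dimension $2$. Our dimension formula can be read as a version of their result for each order of contact and each $d$.

The map $\Pi$ is a subgradient of a convex function. For general convex functions, Buczolich and Seuret \cite{BS} bound the dimension of the set of points with H\"older exponent $1+\gamma\in(1,2)$ by $d-1+\gamma$. The dimension we find for the rate $n^{-\gamma/2}$ is strictly smaller for every $\gamma\in(0,1)$.

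\subsection{The Construction}

As in \cite{BH}, we start from a tree of balls. The branches are indexed by sequences of digits, and each ends in a ball that touches $\Q$ at one point. The parities of the digits steer the order of contact, and hence the rate. The remaining freedom spreads the centers over a set of large dimension.

For the converse, we attach to a smeary expectation a parallelotope spanned by three or four almost closest points and some tangent vectors. All these parallelotopes lie in a thin shell, which bounds the number of disjoint ones. This packing argument is modeled on the use of Macbeath regions in \cite{ELR,BL}, and the resulting boxes are covered as in \cite{F}.

\subsection{Outline}

Section~\ref{sec:res} states a criterion for a rate (Lemma~\ref{lem}), the existence of the universal set (Theorem~\ref{thm:univ}), its optimality (Theorem~\ref{thm:up}), and the results on limit laws (Theorem~\ref{thm:clt}). Section~\ref{sec:ill} specializes to extrinsic means and explicit rates. The proofs are collected in Section~\ref{sec:pf}.

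\section{Results}\label{sec:res}

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Hausdorff dimension is denoted by $\dim$. Rates are written as $f(n^{-1/2})$, with $f$ subject to the following condition for some $\gamma\ge0$.

\begin{itemize}
\item[$(\mathbf A_\gamma)$:] $f$ is an increasing homeomorphism of $[0,\infty)$, and $f(cy)/f(y)\to c^\gamma$ as $y\searrow0$ for all $c>0$.
\end{itemize}

Let $\gamma>0$. Every regularly varying sequence of index $-\gamma/2$ is asymptotically equivalent to such a rate. Put $g=f^{-1}$ and $\Gamma(t)=\int_0^tg$. Then $\Gamma$ varies regularly at $0$ with index $\alpha=1+1/\gamma$, and $\Gamma(t)\sim tg(t)/\alpha$. Moreover, $\Gamma(\theta t)/\Gamma(t)\to\theta^\alpha$ uniformly for bounded $\theta\ge0$. See \cite[Chapter 1]{BGT} for these facts.

We say that $m_n$ has \emph{exact rate} $f(n^{-1/2})$ if
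\[
\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P\Big(K^{-1}\le\frac{|m_n-m|}{f(n^{-1/2})}\le K\Big)=1 .
\]
Let $E_f(\Q)$ be the set of points $x$ with a unique closest point such that this holds for \emph{every} $Z$ with expectation $x$ and finite, nonsingular covariance. Membership can be read off from the \emph{excess}
\[
e_x(q)=\tfrac12\big(|q-x|^2-\rho(x)^2\big),\qquad q\in\Q,\qquad\text{where }\rho(x)=\operatorname{dist}(x,\Q).
\]

\begin{lemma}\label{lem}
Assume $(\mathbf A_\gamma)$ with $\gamma>0$, and let $x$ have the unique closest point $m$. Suppose that
\begin{itemize}
\item[(a)] $e_x(q)\gtrsim\Gamma(|q-m|)$ for all $q\in\Q$ near $m$;
\item[(b)] there are a unit vector $v$, numbers $s_k\searrow0$ with $s_{k+1}\asymp s_k$, and points $q_k^\pm\in\Q$ with
\[
|q_k^\pm-m|\asymp s_k,\qquad \frac{q_k^\pm-m}{|q_k^\pm-m|}\to\pm v,\qquad e_x(q_k^\pm)\lesssim\Gamma(s_k).
\]
\end{itemize}
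Then $x\in E_f(\Q)$.
\end{lemma}

Define continuous functions $D_d$ by $D_d(\gamma)=d$ for $\gamma\ge1$, by $D_2(\gamma)=\min\{\gamma/(1-\gamma),2\gamma\}$ for $0\le\gamma<1$, and, for $d\ge3$, by
\[
D_d(\gamma)=\begin{cases}
d-2+\gamma/(1-\gamma), & 0\le\gamma\le1/3,\\
d-3+6\gamma/(1+\gamma), & 1/3\le\gamma\le1/2,\\
d-2+2\gamma, & 1/2\le\gamma\le1.
\end{cases}
\]

\begin{theorem}\label{thm:univ}
For each $d\ge2$ there is one compact set $\Q\subseteq\R^d$ such that
\[
\dim E_f(\Q)=D_d(\gamma)
\]
for all $\gamma\in(0,\infty)\setminus\{1\}$ and all $f$ satisfying $(\mathbf A_\gamma)$. The same holds for $\gamma=1$ if $f(y)=O(y)$ as $y\searrow0$.

For the range $0<\gamma<1$, one can take for $\Q$ the $\mathcal C^{1,1}$ boundary of a convex body, and the dimension is attained by points in the interior of the body.
\end{theorem}

No set does better, even under a much weaker notion of rate. For $0\le\gamma<1$, let $S_\gamma(\Q)$ be the set of points $x$ with a unique closest point for which there are \emph{some} $Z$ with expectation $x$ and finite second moment, and some positive sequence $a_n\to0$, such that
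\[
a_n\ge n^{-\gamma/2-o(1)},\qquad \frac{\log a_{n+1}}{\log a_n}\to1,\qquad \frac{\log|m_n-m|}{\log a_n}\to1\ \text{ in probability}.
\]
This set contains $E_f(\Q)$ for every $f$ of index at most $\gamma$.

\begin{theorem}\label{thm:up}
Every closed set $\Q\subseteq\R^d$ satisfies $\dim S_\gamma(\Q)\le D_d(\gamma)$ for all $0\le\gamma<1$.
\end{theorem}

We turn to limit laws. Let $L_f(\Q)$ be the set of $x\notin\Q$ with a unique closest point $m$ for which there is a unit vector $v\perp m-x$ with the following property. For every $Z$ with expectation $x$, finite second moment and $\sigma^2=\mathbb V[\ip Zv]>0$,
\begin{equation}\label{eq:clt}
\frac{m_n-m}{f(n^{-1/2})}\xrightarrow{\ d\ }\sgn(Y)|Y|^\gamma\,v,\qquad Y\sim\mathcal N(0,\sigma^2).
\end{equation}
Under $(\mathbf A_\gamma)$ with $\gamma>0$, the limit theorem of \cite{S} says that $0\in L_f(\Q_f)$. The set can be chosen independently of the slow rate exactly when $d\ge3$.

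\begin{theorem}\label{thm:clt}
Let $\mathcal F$ be the class of all $f$ that satisfy $(\mathbf A_\gamma)$ for some $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] If $d\ge3$, there is one compact set $\Q\subseteq\R^d$ with $L_f(\Q)\neq\emptyset$ for all $f\in\mathcal F$.
\item[(ii)] For every closed $\Q\subseteq\R^2$, the set $\bigcup_{f\in\mathcal F}L_f(\Q)$ is countable. In particular, only countably many $\gamma\in(0,1)$ occur in \eqref{eq:clt}.
\end{itemize}
\end{theorem}

\begin{remark}[Scope]
By part (ii), Theorem~\ref{thm:univ} would be false with $L_f$ in place of $E_f$. This is why it is phrased in terms of exact rates. The universal sets are not claimed to cover functions that are not regularly varying, functions of index $0$, or functions of index $1$ with $f(y)/y$ unbounded. The construction of \cite{S} treats these one at a time.
\end{remark}

\section{Illustration}\label{sec:ill}

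The slow rates are attained by extrinsic means on one fixed manifold.

\begin{corollary}\label{cor}
There is a compact convex $\mathcal C^{1,1}$ hypersurface $\Q\subseteq\R^d$ with the following property for all $\gamma\in(0,1)$ and $\lambda\in\R$. The expectations of those distributions on $\Q$ whose extrinsic sample mean has exact rate $n^{-\gamma/2}(\log n)^\lambda$ form a set of dimension $D_d(\gamma)$.
\end{corollary}

Some values of the dimension are listed below.
\[
\begin{array}{c|ccccc}
\text{rate} & n^{-1/8} & n^{-1/6} & n^{-1/5} & n^{-1/4} & n^{-1/3}\\\hline
d=2 & 1/3 & 1/2 & 2/3 & 1 & 4/3\\
d=3 & 4/3 & 3/2 & 12/7 & 2 & 7/3
\end{array}
\]

\begin{remark}[The three regimes]
Informally, at noise level $r=n^{-1/2}$ our expectations lie in about $r^{-\gamma-(d-2)(1+\gamma)/2}$ boxes. Each box has side $r$ in the direction of the fluctuations, side $r^{1-\gamma}$ in the normal direction, and $d-2$ sides $r^{(1+\gamma)/2}$. The regimes correspond to covering the boxes by cubes of one of these three sizes. For $1/3<\gamma<1/2$ we have $D_3(\gamma)>D_2(\gamma)+1$, so cylinders over planar examples are not optimal.
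\end{remark}

\begin{remark}[Logarithmic rates]
Under $(\mathbf A_0)$, Theorem~\ref{thm:up} gives $\dim E_f(\Q)\le d-2$. This is sharp for each $f$, because \cite[Theorem 5]{S} yields $\{0\}\times\R^{d-2}\subseteq E_f(\Q_f\times\{0\})$.
\end{remark}

\section{Proofs}\label{sec:pf}

Expanding the square shows that the closest points of $x+h$ are the maximizers over $\Q$ of
\begin{equation}\label{eq:max}
q\mapsto\ip h{q-m}-e_x(q).
\end{equation}
The value at $m$ is $0$, so each maximizer satisfies $e_x(q)\le|h|\,|q-m|$. If $m$ is the unique closest point of $x$, the maximizers tend to $m$ as $h\to0$.

\subsection{Lemma \ref{lem}}

Put $r=n^{-1/2}$ and $h=\bar Z_n-x$. By the central limit theorem, the event $\{|h|\le Kr,\ |\ip hv|\ge r/K\}$ has limiting probability close to $1$ when $K$ is large. We work on this event, with $n$ large and constants depending on $K$.

By (a), $\Gamma(|m_n-m|)\lesssim r|m_n-m|$. Hence $g(|m_n-m|)\lesssim r$ and $|m_n-m|\lesssim f(r)$.

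By (b), for large $k$ and the appropriate sign, the value of \eqref{eq:max} at $q_k^\pm$ is at least $s_k(cr-Cg(s_k))$ with constants $c,C>0$. Take the first $k$ with $Cg(s_k)\le cr/2$. It tends to infinity with $n$, and $s_k\asymp s_{k-1}\gtrsim f(r)$. The maximum of \eqref{eq:max} is at most $Kr|m_n-m|$. Therefore $|m_n-m|\gtrsim s_k\gtrsim f(r)$. \qed

\subsection{Theorem \ref{thm:univ}}

The upper bound is trivial for $\gamma\ge1$ and follows from Theorem~\ref{thm:up} otherwise. We prove the lower bound.

\paragraph{Step 1: codes.}
Enumerate the pairs $(N,B)$ of integers $N,B\ge3$ by $\nu=1,2,\dots$, and put $J=N\lceil\sqrt B\rceil$. A \emph{code} $\omega$ consists of an index $\nu$ and digits $i_k\in\{-N,\dots,N\}$, $j_k\in\{1,\dots,J\}^{d-2}$ for $k\ge1$. Let $\kappa_k\in\{0,\dots,B-1\}$ be the residue of $i_k+j_{k,1}$ modulo $B$, where $j_{k,1}=0$ if $d=2$. Set $i_0=\kappa_0=0$, $s_0=2^{-\nu-1}$, and
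\begin{gather*}
s_{k+1}=\begin{cases}s_k/(20N),& i_k\text{ even},\\ s_k/(80N),& i_k\text{ odd},\end{cases}
\qquad \tau_k=(4B)^{-k},\qquad \delta_k=s_k\sqrt{\tau_k},\qquad \ell_k=\tau_k\Big(1+\frac{\kappa_k}B\Big),\\
a_k=2^{-\nu}+\sum_{l\le k}i_ls_l,\qquad a=\lim_k a_k,\qquad z=\sum_{k\ge1}\delta_kj_k,\qquad \ell=\sum_{k\ge0}\ell_k .
\end{gather*}
Summing geometric series gives
\begin{equation}\label{eq:tail}
|a-a_k|\le s_k/19,\qquad \sum_{l>k}J\delta_l\le\delta_k/19 .
\end{equation}
Put $p_\omega=(a,z)\in\R^{d-1}$ and define the quadratic polynomial
\[
P_\omega(p)=2\ip p{(0,z)}-|z|^2-\sum_{k\ge0}\ell_k|p-(a_k,z)|^2,\qquad p\in\R^{d-1}.
\]

Let $\omega'\ne\omega$ be another code, whose quantities carry primes. Let $k$ be the first level at which the digits differ, with $k=0$ if $\nu\ne\nu'$. The terms before level $k$ cancel in
\begin{equation}\label{eq:gap}
P_{\omega'}(p_{\omega'})-P_\omega(p_{\omega'})=(1+\ell)|z-z'|^2+\sum_{l\ge k}\ell_l(a'-a_l)^2-\sum_{l\ge k}\ell'_l(a'-a'_l)^2 .
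\end{equation}
By \eqref{eq:tail}, the last sum is at most $\delta_k'^2/100$. If $k\ge1$, then $\delta_k'=\delta_k$, and $|a'-a_k|\ge\frac{18}{19}s_k$ or $|z-z'|\ge\frac{18}{19}\delta_k$. If $k=0$, then $|a'-a_0|\ge\frac{18}{19}\max(\delta_0,\delta_0')$. In every case
\begin{equation}\label{eq:sep}
P_{\omega'}(p_{\omega'})-P_\omega(p_{\omega'})\ge\delta_k^2/2,\qquad |p_\omega-p_{\omega'}|\le C_\nu s_k .
\end{equation}

\paragraph{Step 2: the convex body.}
Write $P_\omega(p)=-\ell|p|^2+2\ip\xi p+c$, so that $\xi=(\sum_k\ell_ka_k,(1+\ell)z)$. The coefficients and the points $p_\omega$ are bounded uniformly in $\omega$. Put
\[
x_\omega=\Big(\xi,\frac{c+\ell}2\Big),\qquad R_\omega=R_0+\frac{c-\ell}2,\qquad u(p)=\frac{(2p,\,1-|p|^2)}{1+|p|^2},
\]
with $R_0$ so large that all $R_\omega\ge1$. The map $u$ is the inverse stereographic projection, and
\[
\ip{x_\omega}{u(p)}+R_\omega=R_0+P_\omega(p)/(1+|p|^2).
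\]
Let $u_\omega=u(p_\omega)$ and $h_\omega=\ip{x_\omega}{u_\omega}+R_\omega$. Then
\[
\Delta(\omega,\omega'):=h_{\omega'}-\ip{x_\omega}{u_{\omega'}}-R_\omega
\]
equals \eqref{eq:gap} divided by $1+|p_{\omega'}|^2$, and so it is nonnegative.

Let $\mathcal K$ be the intersection of all half-spaces $\{y:\ip y{u_\omega}\le h_\omega\}$ with the closed ball about $0$ of radius $1+\sup_\omega(|x_\omega|+R_\omega)$. Take $\Q=\partial\mathcal K$ for now. The ball with center $x_\omega$ and radius $R_\omega$ lies in $\mathcal K$ and touches $\Q$ at $m=x_\omega+R_\omega u_\omega$. Thus $\rho(x_\omega)=R_\omega$.

\paragraph{Step 3: steering the rate.}
Let $f$ satisfy $(\mathbf A_\gamma)$ with $0<\gamma<1$, and put $\beta=1/\gamma-1$. For each large $B$ there is an $N\ge3$ with
\[
(20N)^\beta<4B<(80N)^\beta .
\]
Fix this pair. Constants may now depend on it and on $f$.

Let $X_k=\Gamma(s_k)/\delta_k^2$. By regular variation, $X_{k+1}/X_k=4B(20N)^{-\beta}+o(1)$ if $i_k$ is even, and $X_{k+1}/X_k=4B(80N)^{-\beta}+o(1)$ if $i_k$ is odd. The first constant exceeds $1$ and the second is below $1$. For $k\ge1$, prescribe recursively that $i_k$ is even exactly when $X_k\le1$. Then $\delta_k^2\asymp\Gamma(s_k)$. Let $\Omega$ be the set of codes with this pair, these parities, and $|i_k|<N$ for all $k$. All codes in $\Omega$ have the same $s_k$ and $\delta_k$. We verify the hypotheses of Lemma~\ref{lem} for $x=x_\omega$, $\omega\in\Omega$.

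(a) By \eqref{eq:sep}, $\Delta(\omega,\omega')\gtrsim\Gamma(|u_{\omega'}-u_\omega|)$ for \emph{all} codes $\omega'$. Points on the boundary of the large ball have excess at least $1$. By compactness, any other $q\in\Q$ satisfies $\ip q{u^*}=h^*$ for some $(u^*,h^*)$ in the closure of the set of pairs $(u_{\omega'},h_{\omega'})$. Write $q=x+\varrho y$ with $|y|=1$ and $\varrho\ge R_\omega$. Then
\[
\varrho-R_\omega=\big(h^*-\ip x{u^*}-R_\omega\big)+\tfrac12\varrho|y-u^*|^2\gtrsim\Gamma(|u^*-u_\omega|)+|y-u^*|^2 .
\]
On bounded intervals, $\Gamma(2t)\lesssim\Gamma(t)\lesssim t^2$. Hence $\varrho-R_\omega\gtrsim\Gamma(|y-u_\omega|)$. Since $|q-m|\le\varrho-R_\omega+R_\omega|y-u_\omega|$, we get $\Gamma(|q-m|)\lesssim\varrho-R_\omega\le e_x(q)$. This also shows that $m$ is the only closest point.

(b) Let $\omega'$ arise from $\omega$ by replacing $i_k$ with $i_k\pm1$. By \eqref{eq:tail}, $\pm(a'-a)\asymp s_k$ and $|z'-z|\lesssim\delta_k=o(s_k)$. By \eqref{eq:gap}, $\Delta(\omega,\omega')\lesssim\delta_k^2$. The ray from $x$ in direction $u_{\omega'}$ meets $\Q$ at a point $q_k^\pm$ whose distance from $x$ lies between $R_\omega$ and $R_\omega+\Delta(\omega,\omega')$. So $e_x(q_k^\pm)\lesssim\Gamma(s_k)$, and
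\[
q_k^\pm-m=R_\omega(u_{\omega'}-u_\omega)+O(\delta_k^2)=R_\omega(a'-a)\,\partial_1u(p_\omega)+o(s_k).
\]
As $\partial_1u\ne0$, condition (b) holds. Thus $x_\omega\in E_f(\Q)$ for all $\omega\in\Omega$.

\paragraph{Step 4: dimension.}
For $\omega,\omega'\in\Omega$ we have three separation bounds:
\[
|x_\omega-x_{\omega'}|\gtrsim\begin{cases}
\tau_ks_k&\text{if the pairs $(i_l,j_l)$ first differ at $l=k$},\\
\delta_k&\text{if the $j_l$ first differ at $l=k$},\\
\tau_k&\text{if the $\kappa_l$ first differ at $l=k$}.
\end{cases}
\]
The first follows from \eqref{eq:sep} and the identity $\ip{x_{\omega'}-x_\omega}{u_{\omega'}-u_\omega}=\Delta(\omega,\omega')+\Delta(\omega',\omega)$. For the other two, note that $\ell=x_{\omega,d}-\rho(x_\omega)+R_0$ is a Lipschitz function of $x_\omega$. By the formula for $\xi$, so is $z$. In the second case $|z-z'|\ge\delta_k/2$, and in the third $|\ell-\ell'|\ge\tau_k/B-\sum_{l>k}\tau_l\ge\tau_k/(2B)$.

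Choose $\omega\in\Omega$ at random, with all digits independent and uniform among their admissible values. Let $\mu$ be the law of $x_\omega$. For small $r$, let $k_1,k_2,k_3$ count the $k\ge1$ with $\tau_ks_k>r$, with $\delta_k>r$, and with $\tau_k>r$, respectively. Then $k_1\le\min(k_2,k_3)$.

Let $A$ be a ball whose radius is a small fixed multiple of $r$. The event $x_\omega\in A$ determines $i_k$ for $k\le k_1$, $j_k$ for $k\le k_2$, and $\kappa_k$ for $k\le k_3$. There are at least $N-1$ admissible values of $i_k$. Given $j_k$, each value of $\kappa_k$ therefore has probability at most $C/\min(N,B)$, with an absolute constant $C$. Hence
\begin{equation}\label{eq:mass}
\mu(A)\le C^{k_3}J^{-(d-2)k_2}N^{-k_1}\min(N,B)^{-(k_3-k_1)} .
\end{equation}
Put $\Lambda=\log(NB)$. Up to errors bounded independently of $B$, the numbers $\log N$, $\log B$, $\log J$ equal $\gamma\Lambda$, $(1-\gamma)\Lambda$, $(1+\gamma)\Lambda/2$. So for small $r$, the three ratios $k_i\Lambda/\log(1/r)$ are within $O(1/\Lambda)$ of $1$, $2/(1+\gamma)$, $1/(1-\gamma)$. Thus $\mu(A)\le r^{D-O(1/\Lambda)}$, where
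\[
D=d-2+\gamma+\min(\gamma,1-\gamma)\frac\gamma{1-\gamma}=d-2+\min\Big\{\frac\gamma{1-\gamma},2\gamma\Big\}.
\]
This is $D_d(\gamma)$ unless $d\ge3$ and $1/3<\gamma<1/2$. In that case $N<B<J$ and $k_2<k_3$ for large $B$ and small $r$. At the levels $k_2<k\le k_3$ we condition on $i_k$ instead, and each value of $\kappa_k$ has probability at most $2/B$. This replaces the factor $C/N$ for these levels in \eqref{eq:mass}, and raises the exponent to
\[
D+(1-2\gamma)\Big(\frac1{1-\gamma}-\frac2{1+\gamma}\Big)=d-3+\frac{6\gamma}{1+\gamma}.
\]
By the mass distribution principle, $\dim\{x_\omega:\omega\in\Omega\}\ge D_d(\gamma)-O(1/\Lambda)$. The body $\mathcal K$ was built from all pairs $(N,B)$, so we may let $B\to\infty$.

To obtain a $\mathcal C^{1,1}$ boundary, replace $\mathcal K$ by its outer parallel body at distance $1$. This adds $1$ to the support function. For $y$ in the interior of $\mathcal K$, it therefore moves each closest boundary point $y+\rho(y)u$ to $y+(\rho(y)+1)u$. So $m_n-m$ is multiplied by $1+1/R_\omega$, up to an error $O(|\bar Z_n-x_\omega|)$. Since $n^{-1/2}=o(f(n^{-1/2}))$, the exact rates are unchanged.

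\paragraph{Step 5: fast rates.}
Consider the codes with $N\ge B$ and $|i_k|\le B$, and ignore the $j_k$. Put $r_k=s_0(40B)^{-k}$ and $\zeta=2^{-\nu}+\sum_ki_kr_k$. Both $a$ and $\zeta$ increase strictly in the lexicographic order of $(-\nu,i_1,i_2,\dots)$. Hence $a\mapsto\zeta$ extends to a nondecreasing function $\zeta\colon[0,1]\to[0,1]$. Let $G(b)=\int_0^b\zeta$, and consider the convex arc $\Q'=\{(b,G(b),0):0\le b\le1\}\subseteq\R^d$.

Let $f$ satisfy $(\mathbf A_\gamma)$ with $\gamma\ge1$ and $f(y)=O(y)$; the latter is automatic for $\gamma>1$. Given $B$, take $N=\lceil(40B)^\gamma/40\rceil\ge B$, so that $20N<(40B)^\gamma<80N$. Steering $X_k=g(s_k)/r_k$ as in Step 3 gives parities for which $g(s_k)\asymp r_k$.

Take a code with these parities and all $|i_k|<B$. Changing $i_k$ by $\pm1$ moves $a$ by between $s_k/2$ and $2s_k$, and $\zeta$ by between $r_k/2$ and $2r_k$. By monotonicity, $|\zeta(a\pm t)-\zeta(a)|\asymp g(t)$ for small $t>0$. Let
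\[
m=(a,G(a),0),\qquad x=m+(\lambda\zeta(a),-\lambda,y),\qquad \lambda\in[1,2],\ y\in[0,1]^{d-2}.
\]
For $q=(b,G(b),0)$,
\[
\tfrac12\big(|q-x|^2-|m-x|^2\big)=\tfrac12|q-m|^2+\lambda\int_a^b\big(\zeta(t)-\zeta(a)\big)\,dt .
\]
So $m$ is the unique closest point. Since now $t^2\lesssim\Gamma(t)$, we have $e_x(q)\asymp\Gamma(|q-m|)$ near $m$. The arc has a tangent at $m$, and Lemma~\ref{lem} gives $x\in E_f(\Q')$.

Projection onto the convex epigraph of $G$ is Lipschitz, so $(\zeta(a),\lambda,y)$ is a Lipschitz function of $x$. The values $\zeta(a)$ form a Cantor set with ratio $1/(40B)$ and at least $B-1$ separated pieces at each step. Therefore
\[
\dim E_f(\Q')\ge d-1+\frac{\log(B-1)}{\log(40B)}\to d\qquad(B\to\infty).
\]
The union of the convex hypersurface and a distant translate of $\Q'$ is the required set. \qed

\subsection{Theorem \ref{thm:up}}

Fix $\tilde\gamma\in(\gamma,1)$. In this subsection, put $\alpha=1+1/\tilde\gamma>2$. By continuity of $D_d$, it suffices to show $\dim S_\gamma(\Q)\le D_d(\tilde\gamma)$.

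\paragraph{Step 1: almost closest points.}
Let $x\in S_\gamma(\Q)$. With probability tending to one, $|\bar Z_n-x|\le n^{-1/2}\log n$. So there are values $q_n\in\Q$ of $m_n$ with $|q_n-m|=a_n^{1+o(1)}$ and, by \eqref{eq:max},
\[
e_x(q_n)\le|q_n-m|\,n^{-1/2}\log n=o(|q_n-m|^\alpha).
\]
The last equality uses $(\alpha-1)\gamma<1$. It follows that $R=\rho(x)>0$, since otherwise $e_x(q)=|q-m|^2/2$.

Write $m=x+Ru$ and $q_n=x+R_nu_n$ with unit vectors $u,u_n$. Then $R_n-R\le e_x(q_n)/R$, and $t_n=|u_n-u|\sim|q_n-m|/R$. Thus $t_n\to0$ and $\log t_{n+1}\sim\log t_n$. Select a subsequence by always moving to the first later index at which $t_n$ has at least halved. After relabeling,
\[
x+R_ju_j\in\Q,\qquad R\le R_j\le R+t_j^\alpha,\qquad t_{j+1}\le t_j/2,\qquad t_{j+1}=t_j^{1+o(1)} .
\]

Given $j$, let $t$ be the power of $2$ with $t/2<t_j\le t$, and put $\delta=t^{\alpha/2}$. Let $U$ be the set of unit vectors within distance $\delta$ of one of $u,u_j,u_{j+1},u_{j+2}$. Put $w_0=t^\kappa$, where $\kappa=2$ if $d=2$ and $\kappa=\min(2,\alpha/2)$ if $d\ge3$. We write $A\lessapprox B$ if $A\le t^{-o(1)}B$ as $j\to\infty$, with $x$ fixed.

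\paragraph{Step 2: a large parallelotope.}
We claim that for infinitely many $j$ there are a number $w\ge w_0$ and a parallelotope $T=-T$, with a translate inside $\conv U$, such that
\begin{equation}\label{eq:par}
\vol T\gtrapprox t^3\delta^{d-2}\,w/w_0\quad\text{and}\quad T\text{ lies within distance $\lessapprox w$ of a line through }0 .
\end{equation}
Put $y_i=u_i-u$. The set $\conv U$ contains segments with difference vectors $y_j,y_{j+1},y_{j+2}$. For each unit vector $n\perp u$, it also contains the segment with endpoints $\sqrt{1-\delta^2/4}\,u\pm\delta n/2$. The Minkowski average of any $d$ of these segments is a parallelotope in $\conv U$. Its volume is $d^{-d}$ times the absolute determinant of the difference vectors.

To compute the determinants, we invert at $u$. The points $v_i=y_i/t_i^2$ lie in the hyperplane $\ip vu=-1/2$. The differences $d_i=v_{i+1}-v_i$ are orthogonal to $u$, and $1/(2t_{i+1})\le|d_i|\le2/t_{i+1}$. Let $\varphi_i$ be the angle between the lines spanned by $d_i$ and $d_{i+1}$. Let $b_i=|v_i\wedge v_{i+1}|/|d_i|$ be the distance from $0$ to the line through $v_i$ and $v_{i+1}$.

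The numbers $b_j$ and $b_{j+1}$ are the lengths of the projections of $v_{j+1}$ onto $d_j^\perp$ and $d_{j+1}^\perp$. These two projections differ by $\sin\varphi_j$ in operator norm, so
\begin{equation}\label{eq:angle}
\sin\varphi_j\ge t_{j+1}|b_{j+1}-b_j| .
\end{equation}
The distances of $y_j$ and $y_{j+2}$ from the line $\R y_{j+1}$ are
\begin{equation}\label{eq:width}
t_j^2t_{j+1}|d_j|\,b_j\le2t^2b_j\qquad\text{and}\qquad t_{j+2}^2t_{j+1}|d_{j+1}|\,b_{j+1}\le2t^2b_{j+1}.
\end{equation}

Let $T_3$ be built from $y_j,y_{j+1},\delta n_1,\dots,\delta n_{d-2}$, where the $n_l$ are orthonormal and orthogonal to $u$ and $d_j$. For $d\ge3$, let $T_4$ be built from $y_j,y_{j+1},y_{j+2},\delta n_1,\dots,\delta n_{d-3}$, where the $n_l$ are also orthogonal to $d_{j+1}$. Center both at $0$. Since $\ip{v_j}u=-1/2$,
\begin{align*}
\vol T_3&\asymp(t_jt_{j+1})^2|d_j|\,\delta^{d-2}\gtrapprox t^3\delta^{d-2},\\
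\vol T_4&\asymp(t_jt_{j+1}t_{j+2})^2|d_j\wedge d_{j+1}|\,\delta^{d-3}\gtrapprox t^4\delta^{d-3}\sin\varphi_j .
\end{align*}

If $(b_j)$ is bounded, then $T_3$ satisfies \eqref{eq:par} with $w=w_0$, by \eqref{eq:width}. This covers $d=2$, where $b_j=1/2$.

If $(b_j)$ is unbounded, then $b_{j+1}-b_j\ge j^{-2}b_{j+1}$ for infinitely many $j$, because $\prod_{j\ge2}(1-j^{-2})>0$. Take such a $j$. If $t^2b_{j+1}\le w_0$, we again use $T_3$ and $w=w_0$. Otherwise use $T_4$ and $w=t^2b_{j+1}$. As $t\lesssim2^{-j}$, we have $j^{-2}\gtrapprox1$, and \eqref{eq:angle} gives $\sin\varphi_j\gtrapprox tb_{j+1}$. Hence $\vol T_4\gtrapprox t^3\delta^{d-3}w\ge t^3\delta^{d-2}w/w_0$. The distance bound follows from \eqref{eq:width}, $b_j\le b_{j+1}$ and $\delta\le w_0$. This proves the claim.

\paragraph{Step 3: covering the polar body.}
Let $\mathcal H^s_\infty$ denote Hausdorff content, and let $T^\circ=\{\xi:|\ip\xi v|\le1\text{ for all }v\in T\}$. The parallelotope $T$ contains a centered ellipsoid with semi-axes $\sigma_1\ge\dots\ge\sigma_d$ and $\prod_i\sigma_i\asymp\vol T$. Here $\sigma_1\lesssim t$ and $\sigma_2\lessapprox w$.

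The set $\delta^2T^\circ$ lies in a box with sides $2\delta^2/\sigma_i$. Cover it by cubes of side $\delta^2/\sigma_1$, or by cubes of side $\delta^2/\sigma_2$. For $s=d-c$ this gives
\[
\mathcal H^s_\infty(\delta^2T^\circ)\lesssim\delta^{2s}\min\{\sigma_1^c,\ \sigma_1\sigma_2^{c-1}\}/\vol T .
\]
Inserting \eqref{eq:par}, and using $w^{c-3}\le w_0^{c-3}$ in the second case, we obtain
\[
\frac{t^2\,\mathcal H^s_\infty(\delta^2T^\circ)}{\vol T}\lessapprox
\begin{cases}t^{\,c-4+\alpha(2-c)},&0<c<1,\\ t^{\,-3+\alpha(2-c)+\kappa(c-1)},&1\le c<2.\end{cases}
\]
For $\tilde\gamma\ge1/2$ we use the first exponent, which is positive when $c<2-2\tilde\gamma$. For $\tilde\gamma<1/2$ we use the second, which is positive when $c<1+(\alpha-3)/(\alpha-\kappa)$. This threshold equals $2-\tilde\gamma/(1-\tilde\gamma)$ if $\kappa=2$, and $3-6\tilde\gamma/(1+\tilde\gamma)$ if $\kappa=\alpha/2$. In each case the threshold is $d-D_d(\tilde\gamma)$.

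So, for $s$ slightly larger than $D_d(\tilde\gamma)$, there is $\eta>0$ independent of $x$ such that, for infinitely many $j$,
\begin{equation}\label{eq:cost}
\mathcal H^s_\infty(\delta^2T^\circ)\le t^{\eta-2}\vol T .
\end{equation}

\paragraph{Step 4: packing in a shell.}
It suffices to treat, for each $M\in\mathbb N$, the points $x\in S_\gamma(\Q)$ with $|x|\le M$ and $1/M\le\rho(x)\le M$. For a power $t$ of $2$, let $A_t$ be the set of these points for which \eqref{eq:cost} holds with some $j$ belonging to $t$. Each point lies in $A_t$ for arbitrarily small $t$. We show that $\mathcal H^s_\infty(A_t)\lesssim t^\eta$ for small $t$. Summing over $t\le t_0$ and letting $t_0\to0$ then finishes the proof. From here on, constants do not depend on $x$.

Choose $\rho_0\in(0,1/(2M))$ at which the monotone function $b\mapsto\vol\{z:|z|\le2M,\ \rho(z)\le b\}$ is differentiable. For $x\in A_t$, fix the corresponding $U_x$ and $T_x$, and put
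\[
\lambda_x=\rho(x)-\rho_0+C_0\delta^2,\qquad W_x=x+\lambda_x\conv U_x,
\]
with a large constant $C_0$. For small $t$ we have $\rho_0\le\lambda_x\le M$.

Each $y\in\conv U_x$ satisfies $|y|\le1$ and $\ip yu\ge1-2t^2$. For $z\in W_x$ this gives
\[
\rho(z)\ge R-\lambda_x,\qquad \rho(z)^2\le|z-m|^2\le(R-\lambda_x)^2+4M^2t^2 .
\]
So all $W_x$ lie in the shell $\{|z|\le2M,\ |\rho(z)-\rho_0|\le Ct^2\}$, whose volume is $O(t^2)$ by the choice of $\rho_0$.

Next let $y\in U_x$. There is a point $q=x+R'u'\in\Q$ with $|u'|=1$, $|y-u'|\le\delta$ and $R\le R'\le R+\delta^2$. If $C_0$ is large and $t$ is small, then
\[
|x+\lambda_xy-q|^2=(R'-\lambda_x)^2+\lambda_xR'|y-u'|^2\le\big(\rho_0-(C_0-1)\delta^2\big)^2+M(M+1)\delta^2\le\rho_0^2 .
\]
Thus $\rho\le\rho_0$ on $x+\lambda_xU_x$. For $x,x'\in A_t$, consider the affine function
\[
\phi(z)=\big[|z-x'|^2-(\rho(x')-\rho_0)^2\big]-\big[|z-x|^2-(\rho(x)-\rho_0)^2\big],\qquad\nabla\phi=2(x-x').
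\]
On $x+\lambda_xU_x$, the first bracket is nonnegative because $\rho$ is $1$-Lipschitz, and the second is $O(\delta^2)$. Hence $\phi\ge-C\delta^2$ on $W_x$. By symmetry, $\phi\le C\delta^2$ on $W_{x'}$.

Choose $o_x$ with $o_x+\lambda_xT_x\subseteq W_x$. Take a maximal family $I\subseteq A_t$ for which the sets $o_x+\frac12\lambda_xT_x$ are pairwise disjoint. They have positive volume and lie in the shell, so $I$ is countable and $\sum_{x\in I}\vol T_x\lesssim t^2$.

For each $x'\in A_t$, maximality gives an $x\in I$ and a point $p\in W_{x'}\cap(o_x+\frac12\lambda_xT_x)$. For $v\in T_x$, the points $p\pm\frac12\lambda_xv$ belong to $W_x$. Therefore
\[
-C\delta^2\le\phi(p)\pm\lambda_x\ip{x-x'}v\le C\delta^2\pm\lambda_x\ip{x-x'}v .
\]
This means that $x'\in x+C'\delta^2T_x^\circ$. By \eqref{eq:cost},
\[
\mathcal H^s_\infty(A_t)\lesssim t^{\eta-2}\sum_{x\in I}\vol T_x\lesssim t^\eta ,
\]
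as required. \qed

\subsection{Theorem \ref{thm:clt}}

Here again $\alpha=1+1/\gamma>2$.

\paragraph{Part (i).}
It suffices to treat $d=3$ and then take a product with $\{0\}$. We stack curves similar to those of \cite{S} over a Cantor set. The height encodes the shape of the curve, by a variant of adaptive delta modulation from signal processing.

Let $w=(w_k)_{k\ge1}$ be a word in the six letters of $\{-1,1\}\times\{0,1,*\}$. Let $\sigma_k$ be the first component of $w_k$. Suppose that $n_k$ of the second components of $w_1,\dots,w_k$ differ from $*$, and let $\beta_k\in[0,1)$ be the number with these binary digits. Put
\[
V_w(0)=0,\qquad V_w(k)=V_w(k-1)+\max\{0,\ \beta_k+\sigma_k2^{1-n_k}\},
\]
and interpolate linearly. Define a continuous nondecreasing function on $(0,1]$ by $\Theta_w(121^{-s})=121^{-V_w(s)}$. Identify the letters with $0,\dots,5$ and put $z_w=44\sum_k11^{-k}w_k$. Let $\Q$ be the closure of the set of all points
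\[
\big(\sqrt{1+2\varepsilon}\cos\theta,\ \sqrt{1+2\varepsilon}\sin\theta,\ z_w\big),\qquad0<\varepsilon\le1,\quad\theta=\pm\Theta_w(\varepsilon).
\]

Given $f\in\mathcal F$, we first find a word with $\Theta_w\sim\Gamma^{-1}$ at $0$. The function $V(s)=-\log_{121}\Gamma^{-1}(121^{-s})$ satisfies $V(s+y)-V(s)\to y/\alpha$ as $s\to\infty$, uniformly for $y\in[0,1]$. We send the binary digits of $1/\alpha$ one at a time, with the symbol $*$ in between. After $n$ digits, the two available increments of $V_w$ satisfy $c_n^-<1/\alpha<c_n^+$ and $c_n^+-c_n^-\le2^{2-n}$. Choose $\sigma_k=1$ exactly when $V_w(k-1)\le V(k-1)$.

Eventually the increments of $V$ stay in a compact subinterval of $(c_n^-,c_n^+)$. From then on, each step changes the error $V_w(k)-V(k)$ in the direction of $0$, by at least a fixed positive amount and by at most $2^{2-n}$. So the error enters $[-2^{2-n},2^{2-n}]$ and stays there. We send digit $n+1$ only after this has happened, and after all later increments of $V$ lie in a compact subinterval of $(c_{n+1}^-,c_{n+1}^+)$. The error then remains at most $2^{2-n}$ in absolute value throughout the next stage. Hence $V_w(s)-V(s)\to0$, as desired.

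Let $x=(0,0,z_w)$ and $m=(1,0,z_w)\in\Q$, so that $\rho(x)=1$. Suppose $w'$ first differs from $w$ at position $k$. Then $\frac12|z_w-z_{w'}|^2\ge121^{1-k}$, and $\Theta_{w'}=\Theta_w$ on $[121^{1-k},1]$. A point on the curve of $w'$ has excess $e=\varepsilon+\frac12|z_w-z_{w'}|^2$. If $e\le1$, its angle therefore satisfies $|\theta|\le\Theta_{w'}(e)=\Theta_w(e)$. By continuity, $|\theta|\le\Theta_w(e)$ for all points of $\Q$ with excess $e<1$, where $\Theta_w(0)=0$. Thus $m$ is the unique closest point. With $t=\Gamma^{-1}(e_x(q))$ we have $\sqrt{e_x(q)}=o(t)$, and so, as $q\to m$,
\[
|\theta|\le(1+o(1))\,t,\qquad q-m=(0,\theta,0)+o(t).
\]

Let $q$ be a closest point of $x+ry$, where $r\to0$ and $y$ stays bounded. By \eqref{eq:max}, $\Gamma(t)\lesssim rt$, so $t\lesssim f(r)$. Write $\theta=\vartheta f(r)$. The value of \eqref{eq:max} at $q$ is at most
\[
rf(r)\big(y_2\vartheta-|\vartheta|^\alpha/\alpha+o(1)\big).
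\]
On the curve of $w$, this value is attained for every bounded $\vartheta$. The function $y_2\vartheta-|\vartheta|^\alpha/\alpha$ has the unique maximizer $\sgn(y_2)|y_2|^\gamma$. Therefore $(q-m)/f(r)\to(0,\sgn(y_2)|y_2|^\gamma,0)$, locally uniformly in $y$. The central limit theorem for $\bar Z_n$ now gives \eqref{eq:clt}.

\paragraph{Part (ii).}
Let $x\in L_f(\Q)$, $R=\rho(x)$ and $u=(m-x)/R$. We will use the identity
\begin{equation}\label{eq:normal}
R\ip{q-m}u=e_x(q)-|q-m|^2/2 .
\end{equation}
The convex function $\Psi(y)=\max_{q\in\Q}\{y\ip{q-m}v-e_x(q)\}$ vanishes at $0$ and has the nondecreasing subgradient $\psi(y)=\ip{\Pi(x+yv)-m}v$. Apply \eqref{eq:clt} to $Z=x+Yv$ with $Y$ standard normal. Convergence of quantiles gives $\psi(\pm n^{-1/2})\sim\pm f(n^{-1/2})$. By monotonicity $\psi(y)\sim\sgn(y)f(|y|)$, and hence $\Psi(y)\sim|y|f(|y|)/(1+\gamma)$.

For small real $t$, take $y=\sgn(t)g(|t|)$ and put $q_x(t)=\Pi(x+yv)$. The definition of $\Psi$, together with \eqref{eq:normal}, shows that as $t\to0$,
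\begin{gather}
e_x(q)\ge(1-o(1))\Gamma(|t|)\quad\text{for all $q\in\Q$ with }\ip{q-m}v=t,\label{eq:L1}\\
q_x(t)=m+tv+o(t),\qquad e_x(q_x(t))=(1+o(1))\Gamma(|t|).\label{eq:L2}
\end{gather}

Suppose there are uncountably many such $x$, each with its own $f$. We may assume that their indices $\alpha$ lie in an interval $[\alpha_1,\alpha_2]\subseteq(2,\infty)$, and that $R$ and $1/R$ are bounded. Let $i\in\mathbb N$. For each $x$ there is a threshold below which the following hold: the relative errors in \eqref{eq:L1} and \eqref{eq:L2} are at most $1/i$, $\Gamma(t)\le t^2/i$, and $|\Gamma(\theta t)/\Gamma(t)-\theta^\alpha|\le1/i$ for $0\le\theta\le i$. Uncountably many points share a threshold $t_i\le1/i$ and a positive lower bound for $\Gamma(t_i/i)$. By separability, these include points $x\ne x'$ for which $(x,m,v)$ and $(x',m',v')$ are arbitrarily close.

Write $x-x'=c_1v+c_2u$ and $c_0=e_{x'}(m)$. By \eqref{eq:normal},
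\begin{equation}\label{eq:two}
e_{x'}(q)=(1+c_2/R)\,e_x(q)+c_0+c_1\ip{q-m}v-c_2|q-m|^2/(2R).
\end{equation}
Choose the pair so that the two triples are within distance $t_i$ and $c_0+|c_1|+|c_2|<\Gamma(t_i/i)$. Since $\Gamma(t)=o(t^2)$ and $x\neq x'$, there is $r\in(0,t_i/i)$ with
\[
\Gamma(r)=c_0+|c_1|r+|c_2|r^2 .
\]
All these objects depend on $i$. Let $i\to\infty$ along a subsequence on which $\alpha\to\alpha_*$ and
\[
\big(c_0+c_1r\theta-c_2r^2\theta^2/(2R)\big)/\Gamma(r)\to P(\theta)
\]
coefficientwise. By the choice of $r$, the polynomial $P$ is not zero. Put $F(\theta)=|\theta|^{\alpha_*}+P(\theta)$. From \eqref{eq:L1}--\eqref{eq:two},
\begin{equation}\label{eq:F}
e_{x'}(q)/\Gamma(r)\ge F(\theta)-o(1)\quad\text{whenever $q\in\Q$ and }q=m+r\theta v+o(r),
\end{equation}
with asymptotic equality for $q=q_x(r\theta)$. In particular, $F\ge0$.

Next we locate $m'$. Let $b=|m'-m|\le t_i$ and suppose $b\ge r$. Since $e_{x'}(m')=0$, equation \eqref{eq:two} gives $e_x(m')\lesssim\Gamma(r)b^2/r^2\le b^2$. By \eqref{eq:normal}, $|\ip{m'-m}v|\ge b/2$ for large $i$, and \eqref{eq:L1} yields $\Gamma(b/2)\lesssim\Gamma(r)b^2/r^2$. On the other hand, $\Gamma(2t)\ge(2^{\alpha_1}-1/i)\Gamma(t)$ for $t\le t_i$, and $2^{\alpha_1}>4$. So $b=O(r)$ in any case. By \eqref{eq:two} and \eqref{eq:normal}, a further subsequence satisfies $m'=m+r\theta_0v+o(r)$ for some $\theta_0$. Then \eqref{eq:F} gives $F(\theta_0)=0$.

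Let $\tilde\Gamma$ be the function $\Gamma$ belonging to $x'$. Applying \eqref{eq:L1} for $x'$ at $q=q_x(r(\theta_0+2))$ shows $\tilde\Gamma(r)\lesssim e_{x'}(q)\lesssim\Gamma(r)$. Now insert $q=q_{x'}(r\theta)$ in \eqref{eq:F}. By \eqref{eq:L2} for $x'$,
\[
0\le F(\theta_0+\theta)\lesssim|\theta|^{\alpha_1},\qquad|\theta|\le1 .
\]
As $F\in\mathcal C^2$ and $\alpha_1>2$, the functions $F,F',F''$ all vanish at $\theta_0$. If $\theta_0\ne0$, then $F'''(\theta_0)\ne0$, which contradicts $F\ge0$. If $\theta_0=0$, then $P=0$, which is also a contradiction. Hence the set is countable. The last assertion follows because \eqref{eq:clt} determines $\gamma$ at each point. \qed

\subsection{Corollary \ref{cor}}

Take the hypersurface of Theorem~\ref{thm:univ} and a function $f$ satisfying $(\mathbf A_\gamma)$ with $f(y)=y^\gamma(2\log(1/y))^\lambda$ near $0$. Let $x\in E_f(\Q)$ be an interior point of the body. Choose $d$ chords through $x$ with linearly independent directions. The two endpoints of each chord carry a distribution with expectation $x$. The average of these $d$ distributions is supported on $\Q$ and has nonsingular covariance. So Theorem~\ref{thm:univ} gives the lower bound on the dimension, and Theorem~\ref{thm:up} gives the upper bound. \qed

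\end{document}
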